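\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\sH}{\mathscr H}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\kappa}{\varkappa}

\title{Non-standard minimax rates in pointwise density estimation\\ under mildly ill-posed multiplicative errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

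\begin{document}
\maketitle

\begin{abstract}
We consider estimation of the density $f$ of a positive variable $X$ at a point $x_0>0$ from observations with positive multiplicative errors. The density is $\beta$-H\"older on $[x_0/r,rx_0]$ and arbitrary elsewhere. On the line $\Re z=1$, the Mellin transform of the error density has no zeros and is of order $|\Im z|^{-\gamma}$. Belomestny and Goldenshluger obtained the rate $n^{-\beta/(2\beta+2\gamma+1)}$ for $\gamma>1$. We show that this range of $\gamma$ cannot be enlarged. For the worst error density the minimax rate is $n^{-\beta/(2\beta+\gamma+2)}$ if $\gamma<1$, and $(\ln n/n)^{\beta/(2\beta+3)}$ if $\gamma=1$. An $L_q$ bound on the density of $\ln X$, $q<\infty$, restores the usual exponent for all such errors if and only if $\gamma\min\{q,2\}\ge1$. When the error density consists, on the logarithmic scale, of finitely many power singularities and a regular part, we determine the minimax rate for all but finitely many $r$. Its exponent is a step function of $r$. In some cases the usual kernel estimator misses this rate by a power of $n$ at every deterministic bandwidth.
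\end{abstract}

\section{Introduction}

\paragraph{Problem formulation and background}
Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=X_i\eta_i,\qquad i=1,\dots,n,
\end{equation}
where all the variables $X_i,\eta_i$ are positive and independent, the $X_i$ have an unknown density $f$, and the $\eta_i$ have a known density $g$. The value $f(x_0)$ is to be estimated at a fixed $x_0>0$. For a class $\Sigma$ of densities put
\[
\cR_n[\hat f;\Sigma]=\sup_{f\in\Sigma}\big[\bE_f|\hat f-f(x_0)|^2\big]^{1/2},
\qquad \cR_n^*[\Sigma]=\inf_{\hat f}\cR_n[\hat f;\Sigma].
\]

Belomestny and Goldenshluger \cite{BG20} studied this problem over a purely local class: $f$ is $\beta$-H\"older on $[x_0/r,rx_0]$, and no bound is imposed outside this interval. Let the Mellin transform $\widetilde g(z)=\int_0^\infty x^{z-1}g(x)\rd x$ satisfy $|\widetilde g(1+i\omega)|\asymp(1+|\omega|)^{-\gamma}$. Their Theorem~1 shows that, for $\gamma>1$, a kernel estimator attains the rate
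\begin{equation}\label{eq:classical}
n^{-\beta/(2\beta+2\gamma+1)},
\end{equation}
which is familiar from additive deconvolution \cite{Fan}. Their Theorem~2 gives a lower bound of the same order for $\gamma>1/2$, under a condition on $\widetilde g'$. For $\gamma\le1$ their upper bound needs a further, global assumption, namely a bound on $\int|\widetilde f(1+i\omega)|(1+|\omega|)^{-\gamma}\rd\omega$ \cite[Remark~1(i)]{BG20}. We ask whether this assumption can be dropped and, if it cannot, what the true rate is.

Related results do not answer this question, because their assumptions force the observations to have a bounded density, possibly after weighting. This is so for the global H\"older classes of Fan \cite{Fan}. In model \eqref{eq:model}, the minimax rates of Brenner Miguel, Comte and Johannes \cite{BCJ} and the recent bounds of Johannes and Siebel \cite{JS} assume that $x^{2c-1}g(x)$ is bounded for a suitable $c$. Lepski and Willer \cite{LW} showed that boundedness of $f$ affects the $L_p$ risk of deconvolution over Nikol'skii classes; their upper bounds for unbounded $f$ still assume a bounded observation density. Distant parts of $f$ are known to matter when the transform of the error density has zeros \cite{BG21,GK}. In the present paper it has none.

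\paragraph{Main contributions}
The following statements all assume $|\widetilde g(1+i\omega)|\asymp(1+|\omega|)^{-\gamma}$.

First, the condition $\gamma>1$ in \cite{BG20} is sharp. For $\gamma<1$ the worst minimax rate among such errors is $n^{-\beta/(2\beta+\gamma+2)}$, and for $\gamma=1$ it is $(\ln n/n)^{\beta/(2\beta+3)}$. For each $\gamma\le1$, one explicit error density is the worst for all $\beta$ and all $r$, however large.

Second, we find the worst exponent when the density of $\ln X$ is also bounded in $L_q$, $1\le q<\infty$. It equals
\[
\frac{\beta}{2\beta+2\gamma+1+\mu_q},\qquad \mu_q=\frac{(1-\gamma\min\{q,2\})_+}{q}.
\]
For $q>2$ and $\gamma<1/2$ this is an infimum over $g$, which we approach with errors built from Salem measures. In particular, for $\gamma<1/2$ no finite $q$ guarantees \eqref{eq:classical}.

Third, we treat individual errors for which the density of $\ln\eta$ is a finite sum of power singularities and a regular part (Assumption [S] below). We find the exact minimax rate for all but finitely many $r$. Suppose, for example, that there are two singularities $|t|^{\gamma-1}$ and $|t-d|^{\gamma+\Delta-1}$, where $d>0$ and $\gamma\le\gamma+\Delta<1$, and that $(\ln r)/d$ is not an integer. Then the rate is $n^{-\kappa}$ with
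\[
\kappa=\min\Big\{\frac{\beta}{2\beta+2\gamma+1},\ \frac{\beta+\lfloor(\ln r)/d\rfloor\Delta}{2\beta+\gamma+2-\Delta}\Big\}.
\]
Thus the size of the smoothness neighbourhood enters the exponent. The optimal estimator uses several bandwidths at once, and we exhibit cases in which the estimator of \cite{BG20} loses a power of $n$ at every deterministic bandwidth.

The mechanism is as follows. A fine perturbation of $f$ near $x_0$ is visible in the data only near certain points, determined by the singularities of $g$. A spike of $f$ far from $x_0$ is not smoothed out by an unbounded $g$, and it can be positioned so as to put many observations at the same points. The spike is common to both hypotheses in the lower bound; its only role is to raise the noise where the signal lies. We call it a \emph{mask}.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:worst} deals with the worst case over error densities, and Section~\ref{sec:power} with power singularities. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in Section~\ref{sec:aux}.

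\section{Preliminaries}\label{sec:prelim}

\paragraph{Logarithmic coordinates}
We write $\wh u(\omega)=\int e^{-i\omega t}u(t)\rd t$ and $\jb{\omega}=(1+\omega^2)^{1/2}$. The variables $\ln(X_i/x_0)$, $\ln\eta_i$ and $Z_i=\ln(Y_i/x_0)$ have densities
\[
\phi(t)=x_0e^tf(x_0e^t),\qquad k(t)=e^tg(e^t),\qquad p=\phi*k.
\]
Hence $f(x_0)=\phi(0)/x_0$ and $\wh k(\omega)=\widetilde g(1-i\omega)$. We use the conditions of \cite{BG20} on the line $\Re z=1$ in the following form.
\begin{itemize}
\item[{[G1]}] For some $\gamma>0$ and $C_1,C_2>0$, we have $C_1\jb{\omega}^{-\gamma}\le|\wh k(\omega)|\le C_2\jb{\omega}^{-\gamma}$ for all $\omega\in\bR$.
\item[{[G1$'$]}] $\wh k$ is continuously differentiable and $|\wh k'(\omega)|\le C_3\jb{\omega}^{-\gamma}$ for all $\omega\in\bR$.
\end{itemize}

\paragraph{Functional classes}
Fix $\beta,A,x_0>0$, $r>1$ and $M\ge1$. Put $\rho=\ln r$, and let $\ell$ be the largest integer strictly smaller than $\beta$.

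\begin{definition}
The class $\sH=\sH_{x_0,r}(A,\beta)$ consists of the probability densities $f$ on $(0,\infty)$ that are $\ell$ times continuously differentiable on $I=[x_0/r,rx_0]$ and satisfy
\[
|f^{(j)}(x)|\le A\ \ (1\le j\le\ell),\qquad |f^{(\ell)}(x)-f^{(\ell)}(x')|\le A|x-x'|^{\beta-\ell},\qquad x,x'\in I.
\]
For $1\le q<\infty$ let $\sH^{(q)}=\{f\in\sH:\|\phi\|_q\le M\}$. Note that $\sH^{(1)}=\sH$.
\end{definition}

The densities in our lower bounds are infinitely differentiable on $(0,\infty)$, so it makes no difference whether differentiability is also required outside $I$. Let $\|\cdot\|_{(\beta)}$ be the H\"older norm on $[-\rho,\rho]$, that is, the sum of the supremum norms of the derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-H\"older seminorm of the last one. A density with bounded oscillation on $I$ is bounded on $I$. The chain rule therefore gives constants $c_*,C_*>0$ such that, for probability densities,
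\begin{equation}\label{eq:sandwich}
\|\phi\|_{(\beta)}\le c_*\ \Longrightarrow\ f\in\sH\ \Longrightarrow\ \|\phi\|_{(\beta)}\le C_*.
\end{equation}
Nothing else about $\sH$ is used, so all results also hold for additive deconvolution over a local H\"older ball.

Below, $c$ and $C$ are positive constants that may depend on $g$ and on all fixed parameters, including $x_0$ and $A$. They do not depend on $n$, $f$ or the bandwidths. All risk bounds are asserted for large $n$. We abbreviate
\[
N_0=2\beta+2\gamma+1,\qquad N_1=N_0+1-\gamma=2\beta+\gamma+2 .
\]

\paragraph{Linear estimators}
For $F\in L_1(\bR)$ let $L[F](t)=\frac1{2\pi}\int F(\omega)e^{-i\omega t}\rd\omega$. Then $\int L[F]\,u=\frac1{2\pi}\int F\,\wh u$ for $u\in L_1(\bR)$. Call $F$ Hermitian if $F(-\omega)=\overline{F(\omega)}$. A Hermitian multiplier $m$ with $m/\wh k\in L_1(\bR)$ defines the estimator
\begin{equation}\label{eq:est}
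\hat f[m]=\frac1{nx_0}\sum_{i=1}^nL[m/\wh k](Z_i),\qquad\text{for which}\qquad \bE_f\hat f[m]=\frac1{2\pi x_0}\int m\,\wh\phi .
\end{equation}
The choice $m=\wh K(h\,\cdot)$ gives the kernel estimator of \cite[Theorem~1]{BG20}. We fix an even function $\tau\in C_c^\infty(\bR)$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$.

\section{The worst case over error densities}\label{sec:worst}

Recall that $\mu_q=(1-\gamma\min\{q,2\})_+/q$. Put $l_n=(\ln n)^{1/q}$ if $\gamma\min\{q,2\}=1$, and $l_n=1$ otherwise.

\begin{theorem}\label{th:upper}
Let {\rm[G1]} hold, let $1\le q<\infty$, and set $h=(l_n/n)^{1/(N_0+\mu_q)}$. Then
\[
\cR_n\big[\hat f[\tau(h\,\cdot)];\sH^{(q)}\big]\le C\,(l_n/n)^{\beta/(2\beta+2\gamma+1+\mu_q)}.
\]
\end{theorem}

For the lower bounds, let $G_a$ be the density of the difference of two independent Gamma variables with shape $a/2$ and scale one. Its Fourier transform is $\jb{\omega}^{-a}$.

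\begin{theorem}\label{th:lower}
{\rm(a)} Let $0<\gamma\le1$ and $k(t)=\frac23G_\gamma(t)+\frac13G_\gamma(t-1)$. Then {\rm[G1]} and {\rm[G1$'$]} hold, and for every $r>1$ and $1\le q\le2$,
\[
\cR_n^*[\sH^{(q)}]\ge c\,n^{-\beta/(2\beta+2\gamma+1+\mu_q)}.
\]
If $\gamma=1$, then moreover $\cR_n^*[\sH]\ge c\,(\ln n/n)^{\beta/(2\beta+3)}$.

{\rm(b)} Let $0<\gamma<1/2$, $0<\varepsilon<1-2\gamma$ and $r>1$. There is an error density satisfying {\rm[G1]} and {\rm[G1$'$]} such that, for every $2<q<\infty$,
\[
\cR_n^*[\sH^{(q)}]\ge c\,n^{-\beta/(2\beta+2\gamma+1+\mu_q-\varepsilon)}.
\]
\end{theorem}

\begin{remark}
(i) For $q=1$ and $\gamma\le1$ the two theorems match up to constants. They give the worst-case rates on $\sH$ stated in the introduction.

(ii) The exponent in \eqref{eq:classical} is guaranteed on $\sH^{(q)}$ for all errors satisfying [G1] if and only if $\gamma\min\{q,2\}\ge1$. Adding [G1$'$] does not change this. We do not claim that the factor $l_n$ is sharp when $q>1$.

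(iii) If $k$ is bounded, then so is $p$, and the usual variance bound gives \eqref{eq:classical} on all of $\sH$. This covers uniform errors. For $\gamma\le1/2$, however, [G1] and Plancherel's theorem force $k$ to be unbounded.
\end{remark}

\section{Error densities with power singularities}\label{sec:power}

We now look for the exact rate on $\sH$ for a given error density of the following type.
\begin{itemize}
\item[{[S]}] We have $k(t)=\sum_{j=0}^Jk_j(t-d_j)+k_*(t)$, where the $d_j$ are distinct,
\[
k_j(t)=\big(a_j^+\mathbf 1_{\{t>0\}}+a_j^-\mathbf 1_{\{t<0\}}\big)\frac{|t|^{\gamma_j-1}e^{-|t|}}{\Gamma(\gamma_j)},\qquad a_j^\pm\ge0,\quad a_j^++a_j^->0,
\]
and $0<\gamma_0\le\gamma_j<1$. The functions $k_*(t)$ and $tk_*(t)$ are integrable and of bounded variation. Finally, [G1] holds with $\gamma=\gamma_0$.
\end{itemize}
After dividing the observations by $e^{d_0}$ we may assume that $d_0=0$. Put
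\[
\Delta_j=\gamma_j-\gamma,\qquad \alpha_j=a_j^+e^{-i\pi\gamma_j/2}+a_j^-e^{i\pi\gamma_j/2},\qquad b_j=-\alpha_j/\alpha_0 .
\]
Each $\alpha_j$ has positive real part. We have $\wh k_j(\omega)=a_j^+(1+i\omega)^{-\gamma_j}+a_j^-(1-i\omega)^{-\gamma_j}$, while $\wh k_*$ and its derivative are $O(\jb{\omega}^{-1})$. So [S] implies [G1$'$], and
\begin{equation}\label{eq:khat}
\wh k(\omega)=\sum_{j=0}^J\alpha_j\omega^{-\gamma_j}e^{-i\omega d_j}+O(\omega^{-1}),\qquad\omega\ge1 .
\end{equation}
If $\Delta_j>0$ for all $j\ge1$, the requirement [G1] only says that $\wh k$ has no real zeros.

\begin{example}[Beta distribution]\label{ex:beta}
Let $g(x)\propto x^{a-1}(1-x)^{\gamma-1}$ on $(0,1)$, with $a>0$ and $0<\gamma<1$. Then $\wh k(\omega)\propto\Gamma(a-i\omega)/\Gamma(a+\gamma-i\omega)\ne0$, and [S] holds with $J=0$.
\end{example}

\begin{example}[Log-Gamma mixtures]
Let $k_*=0$ and $a_j^-=0$, so that the $a_j^+$ are mixture weights. If $a_0^+>1/2$, then [G1] follows from the triangle inequality. So [S] holds for arbitrary distinct locations $d_j$ and orders $\gamma_0\le\gamma_j<1$.
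\end{example}

\begin{example}[Log-Beta distribution]\label{ex:logbeta}
Let $\ln\eta=dU$, where $d>0$ and $U$ has the Beta distribution with parameters $0<\gamma<\gamma_1<1$. Then [S] holds with $J=1$ and $d_1=d$. The absence of zeros follows from a classical Green identity. The function $y(\omega)=\bE e^{-i\omega(2U-1)}$ solves $\omega y''+(\gamma+\gamma_1)y'+\omega y=i(\gamma_1-\gamma)y$, whence
\[
\big[\omega^{\gamma+\gamma_1}\Im(y'\bar y)\big]'=(\gamma_1-\gamma)\,\omega^{\gamma+\gamma_1-1}|y|^2,\qquad\omega>0 .
\]
Thus $\Im(y'\bar y)>0$, and $y(\omega)\ne0$, for all $\omega>0$.
\end{example}

\subsection{Several strongest singularities}

If the strongest singularity is not unique, the worst rate of Section~\ref{sec:worst} always occurs.

\begin{theorem}\label{th:tie}
Let {\rm[S]} hold with $\Delta_j=0$ for some $j\ge1$. Then $\cR_n^*[\sH]\asymp n^{-\beta/(2\beta+\gamma+2)}$ for every $r>1$.
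\end{theorem}

\subsection{One strongest singularity}

In this subsection $\Delta_j>0$ for $1\le j\le J$; the case $J=0$ is allowed.

\paragraph{The exponent}
For $\xi=(s,D)\in\bR^2$ and $\omega>0$ let $E_\xi(\omega)=\omega^{-D}e^{-i\omega s}$, and put $\xi_j=(d_j,\Delta_j)$. Then \eqref{eq:khat} reads
\begin{equation}\label{eq:factor}
\alpha_0^{-1}\omega^{\gamma}\,\wh k(\omega)=1-\sum_{j=1}^Jb_jE_{\xi_j}(\omega)-R(\omega),\qquad|R(\omega)|\le C\omega^{\gamma-1},\quad\omega\ge1 .
\end{equation}
We expand the reciprocal in a series of shifts, as is done in \cite{BG21} for transforms with zeros. Let $\cG$ be the set of combinations of $\xi_1,\dots,\xi_J$ with nonnegative integer coefficients. Define $B=0$ outside $\cG$, and
\begin{equation}\label{eq:rec}
B(0)=1,\qquad B(\xi)=\sum_{j=1}^Jb_jB(\xi-\xi_j),\quad\xi\in\cG\setminus\{0\}.
\end{equation}
Formally, $(1-\sum_jb_jE_{\xi_j})^{-1}=\sum_\xi B(\xi)E_\xi$. The set
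\[
\Xi=\{\xi=(s,D)\in\cG:\ D<1,\ B(\xi)\ne0\}
\]
is finite and depends only on $g$. A point $(s,D)\in\Xi$ records that the deconvolution kernel has a singular term at $-s$, weaker by $D$ orders than the main term at the origin. The strength of the best mask at $-s$ is measured by
\[
\mu(s)=\max\{1-\gamma_j:\ 0\le j\le J,\ |s+d_j|\ge\rho\},\qquad\max\emptyset=0 .
\]
Finally, set
\begin{equation}\label{eq:kappa}
\kappa(\xi)=\frac{\beta+D}{2\beta+2\gamma+1+\mu(s)},\qquad\kappa=\min_{\xi\in\Xi}\kappa(\xi).
\end{equation}
Since $0\in\Xi$ and $0\le\mu(s)\le1-\gamma$, we have $\beta/N_1\le\kappa\le\beta/N_0<1/2$. Call $r$ \emph{exceptional} if $\ln r=|s+d_j|$ for some $(s,D)\in\Xi$ and $0\le j\le J$. There are finitely many such $r$. The exponent $\kappa$ is nondecreasing in $r$ and constant between consecutive exceptional values.

\paragraph{Construction of estimator}
Let $\cT=\{(s,D)\in\cG:|s|<\rho,\ D<1\}$. Define $B_\rho$ by $B_\rho=0$ outside $\cT$, $B_\rho(0)=1$, and the recursion \eqref{eq:rec} on $\cT\setminus\{0\}$. Thus $B_\rho$ counts only the chains of shifts that stay inside the smoothness neighbourhood. By this recursion, the functions
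\begin{equation}\label{eq:partition}
U_\xi=E_\xi-\sum_{j\ge1:\ \xi+\xi_j\in\cT}b_jE_{\xi+\xi_j}\qquad\text{satisfy}\qquad\sum_{\xi\in\cT}B_\rho(\xi)U_\xi\equiv1 .
\end{equation}
We cut off each term of this sum at its own frequency. For $\xi=(s,D)$ let $h_\xi$ be the largest number of the form $2^{-l}$, $l\in\mathbb N_0$, that does not exceed $n^{-\kappa/(\beta+D)}$. Let $m_n$ be the Hermitian function given by
\begin{equation}\label{eq:mn}
m_n(\omega)=\sum_{\xi\in\cT}B_\rho(\xi)\,\tau(h_\xi\omega)\,U_\xi(\omega),\qquad\omega>0 .
\end{equation}

\paragraph{Bounds on the risk}

\begin{theorem}\label{th:main}
Let {\rm[S]} hold with $\Delta_j>0$ for all $j\ge1$, and let $\kappa$ be given by \eqref{eq:kappa}. For every $r>1$,
\[
\cR_n\big[\hat f[m_n];\sH\big]\le Cn^{-\kappa}.
\]
If $r$ is not exceptional, then also $\cR_n^*[\sH]\ge cn^{-\kappa}$.
\end{theorem}

For $J=0$, as in Example~\ref{ex:beta}, we get $\kappa=\beta/N_0$. So with a single singularity the global assumption of \cite{BG20} can be dropped. With two singularities the picture changes.

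\begin{corollary}\label{cor:two}
Let {\rm[S]} hold with $J=1$ and $\Delta=\Delta_1\ge0$. Suppose that $\rho/|d_1|$ is not an integer, and let $Q$ be its integer part. Then
\[
\cR_n^*[\sH]\asymp n^{-\beta/(2\beta+2\gamma+1)}+n^{-(\beta+Q\Delta)/(2\beta+\gamma+2-\Delta)}.
\]
\end{corollary}

The last result shows that one bandwidth is in general not enough. Let $K$ be a real kernel such that $\int K=1$, $\int|t|^l|K(t)|\rd t<\infty$ for all $l\ge0$, and $\int|\wh K(\omega)|\jb{\omega}^\gamma\rd\omega<\infty$. This includes the kernels of \cite[Theorem~1]{BG20} and the kernel with $\wh K=\tau$. Put
\[
\mu^*=\max_{(s,D)\in\Xi}\{\mu(s)-2D\}\ \ge\ \mu(0).
\]

\begin{theorem}\label{th:kernel}
Let {\rm[S]} hold with $\Delta_j>0$ for all $j\ge1$, and suppose that $r$ is not exceptional. Then, for every such $K$,
\[
\inf_{h>0}\cR_n\big[\hat f[\wh K(h\,\cdot)];\sH\big]\ge c\,n^{-\beta/(2\beta+2\gamma+1+\mu^*)}.
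\]
If $\mu^*>\mu(0)$, the exponent $\beta/(2\beta+2\gamma+1+\mu^*)$ is strictly smaller than $\kappa$.
\end{theorem}

\begin{remark}
(i) For $J=1$, the inequality $\mu^*>\mu(0)$ holds whenever $Q\ge1$ and $2Q\Delta<1-\gamma_1$.

(ii) Take Example~\ref{ex:logbeta} with $\gamma=0.3$, $\gamma_1=0.4$ and $\beta=2$. As $\rho/d$ runs through $(0,1)$, $(1,2)$, $(2,3)$ and $(3,4)$, the minimax exponent takes the values $20/62$, $21/62$, $22/62$ and $5/14$. The last is the classical one. On the second and third intervals the exponent of a kernel estimator is at most $20/60$ and $20/58$, respectively. The number of steps can be made arbitrarily large by taking $\Delta$ small.

(iii) We do not determine the minimax rate at the exceptional values of $r$.
\end{remark}

\section{Proofs of main results}\label{sec:proofs}

The lemmas stated in this section are proved in Section~\ref{sec:aux}. We write $Z$ for $Z_1$, and
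\[
F_{\lambda,s}(\omega)=F(\omega/\lambda)e^{-i\omega s}.
\]

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{lemma}\label{lem:bias}
Let $|s|<\rho$, and let $F\in C_c^\infty(\bR)$ be complex-valued and constant near the origin. For all $\lambda\ge1$ and $f\in\sH$,
\[
\Big|\frac1{2\pi}\int F_{\lambda,s}\,\wh\phi-F(0)\phi(-s)\Big|\le C\lambda^{-\beta}.
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Let {\rm[G1]} hold and $\|\phi\|_q\le M$. If $F$ is bounded and vanishes outside $[-\lambda,\lambda]$, $\lambda\ge1$, then
\[
\bE_f|L[F](Z)|^2\le C\|F\|_2^2\Big(\int_0^\lambda\jb{\omega}^{-\gamma\min\{q,2\}}\rd\omega\Big)^{1/q},
\]
with $C$ independent of $F$ and $\lambda$.
\end{lemma}

For $q=1$, Lemma~\ref{lem:var} is a band-limited form of the variance estimate in \cite{BG20}.

By Lemma~\ref{lem:bias} with $F=\tau$, $s=0$ and $\lambda=1/h$, the bias is at most $Ch^\beta$. Apply Lemma~\ref{lem:var} to $F=\tau(h\,\cdot)/\wh k$ with $\lambda=2/h$. Since $\|F\|_2^2\le Ch^{-2\gamma-1}$, the variance is at most $Cl_nn^{-1}h^{-2\gamma-1-\mu_q}=Ch^{2\beta}$. \qed

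\subsection{Proof of Theorem~\ref{th:lower}}

$1^0$. We first describe the construction used in all the lower bounds. We prescribe the perturbation of $p$ as a single narrow bump, deconvolve it to obtain the perturbation of $\phi$, and then mask the bump.

Let $\Psi$ be the set of real $\psi\in C_c^\infty(\bR)$ with $\int\psi=0$. For a Hermitian Schwartz function $F$, $s\in\bR$ and $h\in(0,1)$ put
\begin{equation}\label{eq:Lambda}
\Lambda_h(F,s)=\frac{h^{1+\gamma}}{2\pi}\int\frac{F(h\omega)e^{i\omega s}}{\wh k(\omega)}\rd\omega
=\frac1\pi\Re\int_0^\infty F(\omega)\frac{h^\gamma e^{i\omega s/h}}{\wh k(\omega/h)}\rd\omega .
\end{equation}
Under [G1] we have $h^\gamma/|\wh k(\omega/h)|\le C\jb{\omega}^\gamma$, so dominated convergence applies to the last integral.

Fix $q$, $s$ and a function $\psi\in\Psi$ supported in $[-T,T]$. A \emph{mask of height} $W_h\ge0$ is a nonnegative function $\sigma_h\in C^\infty(\bR)$ that vanishes on $[-\rho,\rho]$ and satisfies
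\[
\|\sigma_h\|_1\le1,\qquad\|\sigma_h\|_q\le1,\qquad(\sigma_h*k)(z)\ge W_h\ \text{ for }|z+s|\le Th .
\]
The zero function is a mask of height $0$.

\begin{lemma}\label{lem:two}
Let {\rm[G1]} and {\rm[G1$'$]} hold.

{\rm(a)} Suppose that a mask of height $W_h$ exists for all small $h$. Then there are $\theta>0$ and, for all small $h$, densities $f_0,f_1\in\sH^{(q)}$ whose observation densities satisfy
\begin{equation}\label{eq:two}
p_1(z)-p_0(z)=\theta h^{\beta+\gamma}\psi\Big(\frac{z+s}{h}\Big),\qquad
\chi^2:=\int\frac{(p_1-p_0)^2}{p_0}\le\frac{Ch^{N_0}}{1+W_h}.
\end{equation}
Moreover, if $h=h_n\to0$ and $nh^{N_0}=O(1+W_h)$, then
\begin{equation}\label{eq:lecam}
\cR_n^*[\sH^{(q)}]\ge c\,h^\beta|\Lambda_h(\wh\psi,s)| .
\end{equation}

{\rm(b)} If $|s+d|>\rho$, then for all small $h$ there is a mask of height $W_h=ch^{-1/q}\int_{d-h}^{d+h}k$.
\end{lemma}

\begin{lemma}\label{lem:test}
Let $H:(0,\infty)\to\mathbb C$ be continuous and not identically zero, with $|H(\omega)|\le C(\omega+\omega^{-1})$. Then $\Re\int_0^\infty\wh\psi H\ne0$ for some $\psi\in\Psi$.
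\end{lemma}

In the rest of this proof $\psi$ is chosen so that $I_\psi:=\frac1\pi\Re\int_0^\infty\wh\psi(\omega)\omega^\gamma\rd\omega\ne0$. For $0<a\le1$ and $0<|t|\le1/2$,
\[
G_a(t)=\frac{1}{\Gamma(a/2)^2}\int_0^\infty[y(y+|t|)]^{a/2-1}e^{-2y-|t|}\rd y\ge c\int_{|t|}^1y^{a-2}\rd y .
\]
Hence, for small $h$,
\begin{equation}\label{eq:Gmass}
\int_{-h}^hG_a\ge ch^a\quad(a<1),\qquad\int_{-h}^hG_1\ge ch\ln(1/h).
\end{equation}

$2^0$. \emph{Part (a).} Here $\wh k(\omega)=\frac13(2+e^{-i\omega})\jb{\omega}^{-\gamma}$, so [G1] and [G1$'$] hold, and
\[
1/\wh k(\omega)=\tfrac32\jb{\omega}^\gamma\sum_{l\ge0}(-\tfrac12)^le^{-i\omega l}.
\]
Let $s$ be an integer larger than $\rho$, and substitute this series in \eqref{eq:Lambda}. Dominated convergence and the Riemann--Lebesgue lemma give
\[
\Lambda_h(\wh\psi,s)\to\tfrac32(-\tfrac12)^sI_\psi\ne0,\qquad h\to0 .
\]
By Lemma~\ref{lem:two}(b) with $d=0$ and by \eqref{eq:Gmass}, there is a mask with $1+W_h\ge ch^{-(1/q-\gamma)_+}=ch^{-\mu_q}$. Now apply \eqref{eq:lecam} with $h=n^{-1/(N_0+\mu_q)}$. If $\gamma=q=1$, then $W_h\ge c\ln(1/h)$, and we take $h=(\ln n/n)^{1/N_0}$.

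$3^0$. \emph{Part (b).} We use Kahane's theorem \cite[Chapter~17]{Kah}. If a probability measure on $[0,1]$ gives mass at most $Ct^\gamma$ to every interval of length $t$, then its image $\nu$ under a linear Brownian motion almost surely satisfies $\wh\nu(\omega)=O(|\omega|^{-\gamma}\sqrt{\ln|\omega|})$ as $|\omega|\to\infty$.

Apply it to the natural measure on a self-similar Cantor set of dimension $\gamma$, and put $\delta=\varepsilon/2$. For $t\le1$ the Cantor set is covered by $Ct^{-\gamma}$ intervals of length $t$, and Brownian paths are H\"older of every order below $1/2$. So we obtain a probability measure $\nu$ whose compact support $S$ is covered by $Ch^{-2\gamma-\delta}$ intervals of length $h$, for every $h\le1$, and for which
\[
|\wh\nu(\omega)|+|\wh\nu'(\omega)|\le C\jb{\omega}^{-\gamma+\delta/2}.
\]
The bound on $\wh\nu'$ follows from that on $\wh\nu$: since $S$ is compact, $\wh\nu'$ is the convolution of $\wh\nu$ with a Schwartz function. After a translation, $S\subset[\rho+1,\infty)$.

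Define $k=(1-\vartheta)G_\gamma+\vartheta\,\nu*G_\delta$. Then
\[
\wh k(\omega)=\jb{\omega}^{-\gamma}\big[1-\vartheta+\vartheta\,O(\jb{\omega}^{-\delta/2})\big].
\]
For a small fixed $\vartheta>0$, [G1] and [G1$'$] hold, and $\Lambda_h(\wh\psi,0)\to I_\psi/(1-\vartheta)\ne0$.

Take $s=0$. Let $S_h\subset S_h'$ be the closed neighbourhoods of $-S$ of radii $(T+1)h$ and $(T+2)h$. Then $|S_h'|\le Ch^{1-2\gamma-\delta}\to0$. Choose a smooth $\sigma_h$ with
\[
\mathbf 1_{S_h}\le|S_h'|^{1/q}\sigma_h\le\mathbf 1_{S_h'} .
\]
For small $h$ it vanishes on $[-\rho,\rho]$, and its $L_1$ and $L_q$ norms are at most one. If $|z|\le Th$, $y\in S$ and $|y'|\le h$, then $z-y-y'\in S_h$. Hence, for $|z|\le Th$,
\[
(\sigma_h*k)(z)\ge\vartheta|S_h'|^{-1/q}\int_{-h}^hG_\delta\ge ch^{-(1-2\gamma-\delta)/q+\delta}\ge ch^{-\mu_q+\varepsilon}.
\]
It remains to apply \eqref{eq:lecam} with $h=n^{-1/(N_0+\mu_q-\varepsilon)}$. \qed

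\subsection{Proof of Theorem~\ref{th:tie}}

The upper bound is Theorem~\ref{th:upper} with $q=1$. For the lower bound we use basic properties of almost periodic functions \cite[Chapter~VI, \S5]{Katz}.

$1^0$. Let $P(\omega)=\sum_{j:\Delta_j=0}\alpha_je^{-i\omega d_j}$; this sum has at least two terms. By \eqref{eq:khat}, $\omega^\gamma\wh k(\omega)-P(\omega)\to0$ as $\omega\to+\infty$. So [G1] gives $\liminf_{\omega\to+\infty}|P(\omega)|>0$. By almost periodicity $\inf_\bR|P|>0$, and $1/P$ is almost periodic.

The spectrum of $1/P$ is unbounded. Otherwise $1/P$ would be a uniform limit of trigonometric polynomials with frequencies in a fixed interval. Its distributional Fourier transform would have compact support, so $1/P$ would extend to an entire function. Then $P$ would be an entire function of exponential type without zeros, hence of the form $e^{a+bz}$. This contradicts the linear independence of distinct exponentials. Consequently there is an $s$ with $|s|>\rho$ for which the mean value $c_s$ of $e^{i\omega s}/P(\omega)$ is nonzero.

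$2^0$. By dominated convergence in \eqref{eq:Lambda},
\[
\Lambda_h(\wh\psi,s)=\frac1\pi\Re\int_0^\infty\wh\psi(\omega)\omega^\gamma\frac{e^{i\omega s/h}}{P(\omega/h)}\rd\omega+o(1)
\ \longrightarrow\ \frac1\pi\Re\Big[c_s\int_0^\infty\wh\psi(\omega)\omega^\gamma\rd\omega\Big].
\]
The last step follows by approximating $1/P$ uniformly by trigonometric polynomials and using the Riemann--Lebesgue lemma. By Lemma~\ref{lem:test} the limit is nonzero for some $\psi\in\Psi$.

Since $k_*$ is bounded, [S] gives, for small $h$,
\begin{equation}\label{eq:mass}
\int_{d_j-h}^{d_j+h}k\ge ch^{\gamma_j},\qquad0\le j\le J .
\end{equation}
Lemma~\ref{lem:two}(b) with $q=1$ and $d=0$ therefore yields $W_h\ge ch^{\gamma-1}$. Apply \eqref{eq:lecam} with $h=n^{-1/N_1}$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

$1^0$. \emph{If $B_\rho(\xi)\ne0$, then $\kappa(\xi)\ge\kappa$.} Let $\xi=(s,D)$ minimize $\kappa(\cdot)$ on the finite set $\{B_\rho\ne0\}$. It suffices to show that $B(\xi)=B_\rho(\xi)$, since then $\xi\in\Xi$.

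Suppose not. Among the points $\xi'=(s',D')\in\cG$ with $B(\xi')\ne B_\rho(\xi')$ choose one with the least $D'$. Then $\xi'\ne0$, $D'\le D<1$, and
\[
B(\xi')=\sum_{j\ge1}b_jB_\rho(\xi'-\xi_j).
\]
If $\xi'$ were in $\cT$, the right-hand side would equal $B_\rho(\xi')$. So $|s'|\ge\rho$ and $B(\xi')\ne B_\rho(\xi')=0$. Hence $B_\rho(\xi'-\xi_j)\ne0$ for some $j\ge1$. For this $j$ we have $\mu(s'-d_j)\ge1-\gamma_j=1-\gamma-\Delta_j$. Since $\beta+D<N_1$,
\[
\kappa(\xi'-\xi_j)\le\frac{\beta+D-\Delta_j}{N_1-\Delta_j}<\frac{\beta+D}{N_1}\le\kappa(\xi).
\]
This contradicts the choice of $\xi$.

$2^0$. \emph{Bias.} Negative frequencies contribute complex conjugates, so in this step and the next we treat the terms involving $E_\xi$ for $\omega>0$ only. Let $\tau_1(\omega)=\tau(\omega)-\tau(2\omega)$. This function is supported in $\{1/2\le|\omega|\le2\}$. Sums over $\lambda$ run over powers of two. The recursion for $B_\rho$ turns \eqref{eq:mn} into
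\[
m_n(\omega)=\tau(h_0\omega)+\sum b_jB_\rho(\xi)\,E_{\xi'}(\omega)\big[\tau(h_{\xi'}\omega)-\tau(h_\xi\omega)\big].
\]
The sum is over the pairs $(\xi,j)$ such that $\xi$ and $\xi'=\xi+\xi_j=(s',D')$ both lie in $\cT$. By Lemma~\ref{lem:bias}, the first term contributes $\phi(0)+O(h_0^\beta)=\phi(0)+O(n^{-\kappa})$ to $\frac1{2\pi}\int m_n\wh\phi$.

Since $h_{\xi'}\ge h_\xi$, the square bracket equals $-\sum_{1/h_{\xi'}<\lambda\le1/h_\xi}\tau_1(\omega/\lambda)$. Also,
\[
\mathbf 1_{\{\omega>0\}}E_{\xi'}(\omega)\tau_1(\omega/\lambda)=\lambda^{-D'}F_{\lambda,s'}(\omega),\qquad F(\omega)=\mathbf 1_{\{\omega>0\}}\omega^{-D'}\tau_1(\omega).
\]
Here $F$ vanishes near the origin and $|s'|<\rho$. By Lemma~\ref{lem:bias}, the pair $(\xi,j)$ contributes at most
\[
C\sum_{\lambda>1/h_{\xi'}}\lambda^{-\beta-D'}\le Ch_{\xi'}^{\beta+D'}\le Cn^{-\kappa}.
\]
Thus the bias is $O(n^{-\kappa})$, uniformly on $\sH$.

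$3^0$. \emph{Variance.} We need a local version of Lemma~\ref{lem:var}.

\begin{lemma}\label{lem:local}
Let {\rm[S]} hold, and fix $F\in C_c^\infty(\bR)$ and $s\in\bR$. Then $\bE_f|L[F_{\lambda,s}](Z)|^2\le C\lambda^{1+\mu(s)}$ for all $\lambda\ge1$ and $f\in\sH$.
\end{lemma}

By \eqref{eq:partition}, $m_n=\tau+\sum_\xi B_\rho(\xi)[\tau(h_\xi\,\cdot)-\tau]U_\xi$. Together with \eqref{eq:factor} this gives, for $\omega>0$,
\begin{equation}\label{eq:decomp}
\frac{m_n}{\wh k}=\frac{\tau}{\wh k}+\sum_{\xi\in\cT}B_\rho(\xi)\sum_{2\le\lambda\le1/h_\xi}\tau_1\Big(\frac\omega\lambda\Big)
\bigg[\frac{\omega^\gamma E_\xi}{\alpha_0}+\frac{E_\xi R}{\wh k}+\sum_{j\ge1:\ \xi+\xi_j\notin\cT}\frac{b_jE_{\xi+\xi_j}}{\wh k}\bigg].
\end{equation}
The function $L[\tau/\wh k]$ is bounded. Fix $\xi=(s,D)$ with $B_\rho(\xi)\ne0$, and put $v_\xi=(\beta+D)(1/\kappa-2)$. By step $1^0$, and because $\kappa\le\beta/N_0$,
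\begin{equation}\label{eq:v}
v_\xi\ge2\gamma+1+\mu(s)-2D,\qquad v_\xi\ge2\gamma+1 .
\end{equation}
Let $H$ be $\mathbf 1_{\{\omega>0\}}\tau_1(\omega/\lambda)$ times one of the terms in the square bracket of \eqref{eq:decomp}. We claim that
\begin{equation}\label{eq:piece}
\bE_f|L[H](Z)|^2\le C\lambda^{v_\xi}.
\end{equation}

For the first term, $H=\lambda^{\gamma-D}F_{\lambda,s}$ with a fixed $F\in C_c^\infty(\bR)$. Lemma~\ref{lem:local} gives the bound $C\lambda^{2\gamma+1+\mu(s)-2D}$.

For the other terms we use Lemma~\ref{lem:var} with $q=1$, which gives the bound $C\lambda^{2-\gamma}\|H\|_\infty^2$. For the second term $\|H\|_\infty\le C\lambda^{2\gamma-1-D}$, so the bound is $C\lambda^{3\gamma-2D}\le C\lambda^{2\gamma+1-2D}$. For the term with index $j$ we have $\|H\|_\infty\le C\lambda^{\gamma-D-\Delta_j}$, so the bound is $C\lambda^{\gamma+2-2D-2\Delta_j}$. There are two ways in which $\xi+\xi_j$ can fail to lie in $\cT$. If $|s+d_j|\ge\rho$, then $\mu(s)\ge1-\gamma-\Delta_j$, and the exponent is at most $2\gamma+1+\mu(s)-2D$. If $D+\Delta_j\ge1$, the exponent is at most $\gamma$. In all cases \eqref{eq:piece} follows from \eqref{eq:v}.

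By Minkowski's inequality,
\[
\big[\bE_f|L[m_n/\wh k](Z)|^2\big]^{1/2}\le C+C\sum_{\xi:\,B_\rho(\xi)\ne0}h_\xi^{-v_\xi/2}\le Cn^{1/2-\kappa}.
\]
So the variance of $\hat f[m_n]$ is at most $Cn^{-2\kappa}$. This proves the upper bound.

$4^0$. \emph{Lower bound.}

\begin{lemma}\label{lem:asymp}
Let {\rm[S]} hold with $\Delta_j>0$ for all $j\ge1$. Let $\xi=(s,D)\in\Xi$ with $D<1-\gamma$, and suppose that $\Xi$ contains no point $(s,D')$ with $D'<D$. For every Hermitian Schwartz function $F$,
\[
\lim_{h\to0}h^{-D}\Lambda_h(F,s)=\frac1\pi\Re\Big[\frac{B(\xi)}{\alpha_0}\int_0^\infty F(\omega)\omega^{\gamma-D}\rd\omega\Big].
\]
\end{lemma}

Let $\xi=(s,D)$ attain the minimum in \eqref{eq:kappa}. Then $D$ is minimal for this $s$. Moreover $(\beta+D)/N_1\le\kappa\le\beta/N_0$, whence $D\le\beta(1-\gamma)/N_0<1-\gamma$. By Lemmas~\ref{lem:test} and~\ref{lem:asymp} there is a $\psi\in\Psi$ with $|\Lambda_h(\wh\psi,s)|\ge ch^D$ for small $h$.

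If $\mu(s)>0$, then $\mu(s)=1-\gamma_j$ for some $j$ with $|s+d_j|\ge\rho$. This inequality is strict because $r$ is not exceptional. By Lemma~\ref{lem:two}(b) with $q=1$, $d=d_j$, and by \eqref{eq:mass}, there is a mask with
\begin{equation}\label{eq:W}
1+W_h\ge ch^{-\mu(s)}.
\end{equation}
If $\mu(s)=0$, the zero mask satisfies \eqref{eq:W}. Now \eqref{eq:lecam} with $h=n^{-1/(N_0+\mu(s))}$ gives $\cR_n^*[\sH]\ge ch^{\beta+D}=cn^{-\kappa}$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

For $\Delta=0$ this is Theorem~\ref{th:tie}. For $\Delta>0$ we have $\Xi=\{l\xi_1:l\in\mathbb N_0,\ l\Delta<1\}$, so $r$ is not exceptional. The value $\mu(ld_1)$ equals $0$ for $l<Q$, $1-\gamma_1$ for $l=Q$, and $1-\gamma$ for $l>Q$. If $l>Q$ and $l\Delta<1$, then
\[
\kappa(l\xi_1)\ge\frac{\beta+(Q+1)\Delta}{N_1}>\frac{\beta+Q\Delta}{N_1-\Delta}=\kappa(Q\xi_1).
\]
So only $l=0$ and $l=Q$ matter in \eqref{eq:kappa}. For $Q\ge1$ we have $\kappa(0)=\beta/N_0$, and for $Q=0$ we have $\kappa(0)<\beta/N_0$. If $Q\xi_1\notin\Xi$, then $Q\Delta\ge1$ and $\kappa(Q\xi_1)>\beta/N_0$. In every case $\kappa=\min\{\beta/N_0,\kappa(Q\xi_1)\}$. \qed

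\subsection{Proof of Theorem~\ref{th:kernel}}

$1^0$. \emph{Bias.} The kernel $K$ is bounded, and $x_0\bE_f\hat f[\wh K(h\,\cdot)]=\int h^{-1}K(-t/h)\phi(t)\rd t$. Choose $\varphi\in\Psi$ with $\varphi(0)=1$ and $\|K\|_\infty\|\varphi\|_1\le1/2$. Let $\phi_*$ be a normal density with $\|\phi_*\|_{(\beta)}\le c_*/2$, and put $\bar h=\min\{h,1\}$. For a small fixed $\theta>0$, both $\phi_*$ and $\phi_*+\theta\bar h^\beta\varphi(\cdot/\bar h)$ correspond to densities in $\sH$, by \eqref{eq:sandwich}. The biases at these two densities differ by at least $\theta\bar h^\beta/(2x_0)$. So the maximal risk is at least $c\bar h^\beta$ for every $h>0$.

$2^0$. \emph{Variance.} Let $(s,D)\in\Xi$ attain $\mu^*$. Then $D$ is minimal for this $s$, and $2D\le\mu(s)\le1-\gamma$. By Lemmas~\ref{lem:test} and~\ref{lem:asymp} there is a $\psi\in\Psi$ with $|\Lambda_h(\wh K\wh\psi,s)|\ge ch^D$ for small $h$. As before, there is a mask satisfying \eqref{eq:W}. Take $f_0,f_1$ from Lemma~\ref{lem:two}(a), and write $L=L[\wh K(h\,\cdot)/\wh k]$. By \eqref{eq:two} and the Cauchy--Schwarz inequality,
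\[
\theta^2h^{2\beta}\Lambda_h(\wh K\wh\psi,s)^2=\Big(\int L\,(p_1-p_0)\Big)^2\le\chi^2\operatorname{var}_{f_0}L(Z).
\]
Thus $\operatorname{var}_{f_0}L(Z)\ge ch^{-(2\gamma+1+\mu^*)}$ for all $h$ below a constant. For such $h$ the squared maximal risk is at least $c\max\{h^{2\beta},n^{-1}h^{-(2\gamma+1+\mu^*)}\}\ge cn^{-2\beta/(N_0+\mu^*)}$. For larger $h$ it is bounded away from zero, by step $1^0$.

$3^0$. Let $\mu^*>\mu(0)$, and let $\xi=(s,D)$ attain $\kappa$. If $\xi=0$, then $\kappa=\beta/(N_0+\mu(0))>\beta/(N_0+\mu^*)$. Otherwise $D>0$, and $\kappa<1/2$ implies
\[
\kappa=\frac{\beta+D}{N_0+\mu(s)}>\frac{\beta}{N_0+\mu(s)-2D}\ge\frac{\beta}{N_0+\mu^*}.
\]
This completes the proof. \qed

\section{Proofs of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:bias}}

We have
\begin{equation}\label{eq:scale}
L[F_{\lambda,s}](t)=\lambda L[F](\lambda(t+s)),
\end{equation}
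where $L[F]$ is a Schwartz function. Its integral is $F(0)$, and its moments of positive order vanish. Let $\Pi$ be the Taylor polynomial of $\phi$ of degree $\ell$ at $-s$. The quantity to be bounded is the modulus of
\[
\int\lambda L[F](\lambda(t+s))\,[\phi(t)-\Pi(t)]\rd t .
\]
On $[-\rho,\rho]$ we have $|\phi-\Pi|\le C|t+s|^\beta$ by \eqref{eq:sandwich}, so this interval contributes $O(\lambda^{-\beta})$. Outside it, $|t+s|\ge\rho-|s|>0$. There \eqref{eq:scale} is bounded in modulus by $C_l\lambda^{1-l}\jb{t}^{-l}$ for every $l$. Since $\int\phi=1$ and $\Pi$ has bounded coefficients, this part also contributes $O(\lambda^{-\beta})$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

The function $|L[F]|^2$ is bounded and integrable, and its Fourier transform vanishes outside $[-2\lambda,2\lambda]$. Let $V$ be the even function with $\wh V=\tau(\cdot/(2\lambda))$. Then $|L[F]|^2=|L[F]|^2*V$. With $1/q+1/q'=1$,
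\[
\int|L[F]|^2p=\int|L[F]|^2\,(\phi*k*V)\le\frac{\|F\|_2^2}{2\pi}\,\|\phi\|_q\,\|k*V\|_{q'}.
\]
If $q\le2$, the Hausdorff--Young inequality gives $\|k*V\|_{q'}\le C\|\wh k\wh V\|_q$. If $q>2$, then
\[
\|k*V\|_{q'}\le\|k*V\|_1^{1-2/q}\|k*V\|_2^{2/q}\le C\|\wh k\wh V\|_2^{2/q},
\]
because $\|V\|_1$ does not depend on $\lambda$. In both cases [G1] yields $\|k*V\|_{q'}^q\le C\int_0^{4\lambda}\jb{\omega}^{-\gamma\min\{q,2\}}\rd\omega$. The integrand is decreasing, so replacing $4\lambda$ by $\lambda$ costs at most a factor $4$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

(a) Put $v(z)=h^{\beta+\gamma}\psi((z+s)/h)$, and define a real function $u$ by
\[
\wh u(\omega)=\wh v(\omega)/\wh k(\omega)=h^{\beta+\gamma+1}\wh\psi(h\omega)e^{i\omega s}/\wh k(\omega).
\]
By [G1], $\|u^{(j)}\|_\infty\le\int|\omega|^j|\wh u|\le C_jh^{\beta-j}$ for all $j\ge0$. The bounds for $j\le\ell+1$ give $\|u\|_{(\beta)}\le C$. By [G1] and [G1$'$], $|(1/\wh k)'|\le C\jb{\omega}^\gamma$, and therefore
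\[
\|u\|_1\le C\big(\|\wh u\|_2+\|\wh u'\|_2\big)\le Ch^{\beta+1/2}.
\]
Moreover $\int u=\wh u(0)=0$, $u*k=v$, and $u(0)=h^\beta\Lambda_h(\wh\psi,s)$.

Let $\phi_*$ be a centred normal density whose variance is so large that $\|\phi_*\|_{(\beta)}\le c_*/2$ and, if $q>1$, $\|\phi_*\|_q\le1/2$. Let $\zeta$ be smooth with values in $[0,1]$, equal to zero on $[-\rho,\rho]$ and to one outside $[-\rho-1,\rho+1]$. The smooth function
\[
\bar u(t)=\zeta(t)\big[u(t)^2+h^{2\beta}e^{-t^2}\big]^{1/2}
\]
satisfies $\|\bar u\|_1+\|\bar u\|_\infty\le Ch^\beta$. Fix $\theta\in(0,1]$ with $\theta\|u\|_{(\beta)}\le c_*/2$ for all $h<1$, and set
\[
\phi_0=w_h\phi_*+\tfrac14\sigma_h+\bar u,\qquad\phi_1=\phi_0+\theta u,\qquad w_h=1-\tfrac14\|\sigma_h\|_1-\|\bar u\|_1 .
\]
For small $h$ we have $1/2\le w_h\le1$, and both functions integrate to one. Clearly $\phi_0\ge0$. Outside $[-\rho-1,\rho+1]$ we have $\bar u\ge|u|$, and on this interval $\phi_*/2\ge\|u\|_\infty$ for small $h$. So $\phi_1\ge0$ as well.

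On $[-\rho,\rho]$ the two densities equal $w_h\phi_*$ and $w_h\phi_*+\theta u$, so the corresponding $f_0,f_1$ lie in $\sH$ by \eqref{eq:sandwich}. If $q>1$, the $L_q$ norms of $\phi_0,\phi_1$ are at most $\frac12+\frac14+o(1)\le M$. Hence $f_0,f_1\in\sH^{(q)}$.

We have $p_1-p_0=\theta v$. The function $\phi_**k$ is continuous and positive, so $p_0\ge c(1+W_h)$ on the support of $v$. As $\int v^2=h^{N_0}\|\psi\|_2^2$, this proves \eqref{eq:two}.

If $nh^{N_0}=O(1+W_h)$, the $\chi^2$ divergence $(1+\chi^2)^n-1$ between the two laws of the sample stays bounded. The two-point bound \cite[Theorem~2.2]{Tsy} then gives $\cR_n^*[\sH^{(q)}]\ge c|f_1(x_0)-f_0(x_0)|=c\,\theta|u(0)|/x_0$, which is \eqref{eq:lecam}.

(b) Let $\sigma\in C_c^\infty(\bR)$ be a probability density with $\sigma\le1$ that is positive on $[-T-1,T+1]$. Put $\sigma_h(t)=h^{-1/q}\sigma((t+s+d)/h)$. For small $h$ this function vanishes on $[-\rho,\rho]$, and its $L_1$ and $L_q$ norms are at most one. If $|z+s|\le Th$ and $|y-d|\le h$, then $\sigma_h(z-y)\ge ch^{-1/q}$. Integrating against $k(y)\rd y$ gives the claim. \qed

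\subsection{Proof of Lemma~\ref{lem:test}}

The functional $\varphi\mapsto\Re\int_0^\infty i\omega\,\wh\varphi(\omega)H(\omega)\rd\omega$ is continuous on the real Schwartz space. It is not zero, because the restriction of $\wh\varphi$ to $(0,\infty)$ can be any complex function in $C_c^\infty(0,\infty)$. By density it is nonzero at some real $\varphi\in C_c^\infty(\bR)$. Take $\psi=\varphi'$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

We first show that, uniformly in $f\in\sH$,
\begin{equation}\label{eq:ball}
\bP_f(|Z+s|\le\delta)\le C\delta^{1-\mu(s)},\qquad\delta>0 .
\end{equation}
It suffices to consider $\delta$ below a fixed constant. Write $p(z)=\sum_j(\phi*k_j)(z-d_j)+(\phi*k_*)(z)$, and integrate over $|z+s|\le\delta$. The last term is bounded and contributes $O(\delta)$.

If $|s+d_j|<\rho$, then $\phi$ is uniformly bounded near $-s-d_j$. The function $k_j$ is integrable, and it is bounded outside any neighbourhood of the origin. So $\phi*k_j$ is uniformly bounded near $-s-d_j$, and this term contributes $O(\delta)$.

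If $|s+d_j|\ge\rho$, then $\gamma_j\ge1-\mu(s)$. The integral of $k_j$ over any interval of length $2\delta$ is at most $C\delta^{\gamma_j}$. Since $\phi$ is a probability density, the same holds for $\phi*k_j$. This proves \eqref{eq:ball}.

By \eqref{eq:scale}, $|L[F_{\lambda,s}](z)|^2\le C\lambda^2\jb{\lambda(z+s)}^{-2}$. Splitting the line into dyadic shells around $-s$, we get
\[
\bE_f|L[F_{\lambda,s}](Z)|^2\le C\lambda^2\sum_{l\ge0}4^{-l}\,\bP_f\big(|Z+s|\le2^l/\lambda\big)\le C\lambda^{1+\mu(s)},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:asymp}}

Let $\omega\ge1$. By \eqref{eq:rec}, $(1-\sum_{j\ge1}b_jE_{\xi_j})\sum_{\xi'\in\Xi}B(\xi')E_{\xi'}=1+O(\omega^{-1})$. Together with \eqref{eq:factor} and [G1], this gives
\[
\frac1{\wh k(\omega)}=\frac1{\alpha_0}\sum_{\xi'=(s',D')\in\Xi}B(\xi')\,\omega^{\gamma-D'}e^{-i\omega s'}+O(\omega^{2\gamma-1}).
\]
Substitute this in $\Lambda_h(F,s)=\pi^{-1}h^{1+\gamma}\Re\int_0^\infty F(h\omega)e^{i\omega s}/\wh k(\omega)\rd\omega$. The range $\omega\le1$ contributes $O(h^{1+\gamma})$, and the remainder term contributes $O(h^{1-\gamma})$.

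After one integration by parts, a term with $s'\ne s$ contributes at most
\[
Ch^{1+\gamma}\Big[1+\int_1^\infty\big(h|F'(h\omega)|\,\omega^\gamma+|F(h\omega)|\,\omega^{\gamma-1}\big)\rd\omega\Big]\le Ch .
\]
All these contributions are $o(h^D)$, since $D<1-\gamma$. A term with $s'=s$ contributes
\[
\frac{h^{D'}}{\pi}\Re\Big[\frac{B(\xi')}{\alpha_0}\int_h^\infty F(\omega)\omega^{\gamma-D'}\rd\omega\Big],
\]
and the integral converges as $h\to0$ because $\gamma-D'>-1$. By assumption $D'>D$ unless $\xi'=\xi$. The lemma follows. \qed

\end{document}
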